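# A Short Proof of the Conditional Succinctness Gap for Probabilistic Knowledge-Based Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang and Zanuttini showed that if NP ⊄ P/poly, then some policies for factored POMDPs have polysize probabilistic knowledge-based programs (PKBPs) but no polysize reactive representation, even with loop-free programs and state-based rewards. We give a short, self-contained proof. The initial belief state is a verifier circuit with random inputs, there are two actions, and the program repeats one test on one variable. The lower bound covers every policy that is exactly optimal at the given horizon. Changing one constant weakens the assumption to PP ⊄ P/poly, and we show that this weaker assumption is necessary for loop-free programs on polysize POMDPs.

## 1 Introduction

A policy for a partially observable Markov decision process (POMDP) must choose an action after each of exponentially many histories, so the way it is written down matters. *Reactive* representations, such as policy trees and finite-state controllers, deliver the next action quickly. *Knowledge-based programs* [Fagin *et al.*, 1995] leave some inference to the agent, in exchange for a shorter description.

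Lang and Zanuttini [2015] introduced a probabilistic version of these programs, called PKBPs. Their main result on succinctness (their Proposition 5.1) makes the exchange precise. If NP ⊄ P/poly, then some policies have polysize PKBPs and no polysize reactive representation. This remains true when rewards are state-based and loops are denied to the PKBPs alone. Their proof encodes 3CNF formulas in states, and uses a program which reads a formula and builds a model of it.

We reprove this result, under the same assumption and restrictions, with a betting game. The input of a circuit is shown to the agent one bit at a time, while a random witness stays hidden. At each step the agent may bet that the output is 1. Betting has no effect on what it learns, so it should bet whenever the odds are favourable, which takes one line of a PKBP. With suitable odds, its last decision tells whether a witness exists.

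Section 2 fixes notation, Section 3 discusses earlier proofs, and Section 4 recalls PKBPs. The proof is in Section 5. Section 6, which is not needed for it, identifies the weakest possible assumption in the loop-free case. Section 7 concludes.

## 2 Preliminaries

A POMDP $\Pi=(S,\mathbf b^0,A,\Omega,T,O,R)$ has finite sets of states $S$, actions $A$ and observations $\Omega$. The hidden initial state $s^0$ has distribution $\mathbf b^0$. When the agent takes action $a^t$, the next state $s^{t+1}$ is drawn from $T(s^t,a^t,\cdot)$, and the agent receives an observation $o^t$ drawn from $O(s^t,a^t,s^{t+1},\cdot)$. The *belief state* $\mathbf b^t$ is the distribution of $s^t$ given the *history* $(a^0,o^0,\dots,a^{t-1},o^{t-1})$.

A *policy* maps each history to an action, or stops. With a *state-based* reward $R:S\to\mathbb Q$, its *value* at horizon $H$ is $\mathbb E\big[\sum_{t=0}^H R(s^t)\big]$. If the policy stops early, the sum ends at the last state reached. A policy is *optimal* if no policy has a larger value.

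**Factored Representations** In a *factored* POMDP, states are assignments to Boolean variables, and $\mathbf b^0$ is given by a Bayesian network (BN). For each action, $T$ and $O$ are given by two-slice BNs, which specify the new values of the variables and the observation. All conditional probability tables are explicit, with rational entries written in binary. A family indexed by $n$ is *polysize* if the size of its $n$th member is bounded by a polynomial in $n$.

**Circuits** P/poly is the class of languages decided by polysize circuits or, equivalently, in polynomial time with a polysize advice string for each input length. The main proof uses one textbook fact: a polynomial-time algorithm can be simulated, on inputs of each length, by a polysize circuit with gates of fan-in at most two [Arora and Barak, 2009, Chapter 6].

## 3 Related Work

The proof of Lang and Zanuttini [2015] is a sketch which adapts their construction for nonprobabilistic programs [Lang and Zanuttini, 2013]. It uses a binary encoding of clauses, an initial constraint tying the encoded formula to an assignment, actions for reading the former and writing the latter, and a variable-by-variable search for a model.[^1] Our proof needs none of these, and no NP-complete problem.

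The argument closest to ours is due to Liberatore [2004]. He shows that optimal policies for succinct, fully observable MDPs do not always have polysize circuits, unless NP ⊆ P/poly. His process generates a random 3CNF, offers a safe and a risky action, and then draws an assignment. The risky action pays exponentially much if that assignment is a model. We borrow the idea of a bet at exponential odds. His construction records the three phases in the state and has a reward circuit check their order. We offer the same bet at every step and make observations independent of actions, so there are no phases to enforce and optimality follows from one identity. Allender *et al.* [2002] prove related lower bounds for factored MDPs.

Placing deterministic gates over fair coins in a BN goes back to Cooper [1990]. Liu [2026] uses the acceptance probability of a circuit to place a posterior on either side of a decision boundary, so that exact Bayesian choice decides MAJSAT. The same connection with PP appears in Section 6.

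Finally, Zanuttini *et al.* [2020] give a journal treatment of succinctness for nonprobabilistic programs. We have not been able to consult its proofs, and the comparison above does not cover them.

[^1]: That sketch argues about all policies achieving the value of the program. As printed, however, its reward condition ($\overline{x}_s$ or $\vec x\models\varphi$) is equivalent to its initial constraint ($(\vec x\not\models\varphi)\to\overline{x}_s$), so a policy which only senses already earns the maximum reward. The proposition itself is unaffected, because their particular program does decide 3-SAT. Our proof also establishes the stronger claim about values.

## 4 Probabilistic Knowledge-Based Programs

We recall two definitions from Lang and Zanuttini [2015]. For a propositional formula $\varphi$, the atom $P(\varphi)$ denotes the probability of $\varphi$ in the current belief state. A *condition* is a Boolean combination of inequalities between expressions built from atoms and rationals by sums and products.

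**Definition 1.** *PKBPs are built from actions and the empty program using the constructs* $[\pi_1;\pi_2]$, [**if** $\Phi$ **then** $\pi_1$ **else** $\pi_2$] *and* [**while** $\Phi$ **do** $\pi_1$], *where $\Phi$ is a condition. A PKBP is* while-free *if it avoids the last construct.*

A PKBP runs as an ordinary program, with each condition evaluated in the belief state held when it is reached. This defines a policy, which stops when the program ends.

**Definition 2.** *A way of representing policies is* reactive *if a polynomial-time algorithm, given a POMDP $\Pi$, a representation $\sigma$, and a history that $\sigma$ can generate in $\Pi$, returns the next action or reports that $\sigma$ stops.*

Nothing else is required of $\sigma$; in particular, it may contain loops. We let the running time depend on the length of the history, which the original definition does not. This only strengthens the lower bound, and the circuits of Section 6 satisfy both versions.

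## 5 Succinctness

The last sentence of the following statement is Lang and Zanuttini's result.

**Proposition 5.1.** *Assume* NP ⊄ P/poly. *There are polysize factored POMDPs $(\Pi_n)_{n\ge1}$ with state-based rewards, and polysize while-free PKBPs $(\pi_n)_{n\ge1}$, such that:*

- *$\pi_n$ is optimal for $\Pi_n$ at horizon $n+1$;*
- *no family of policies optimal for the $\Pi_n$ at these horizons has a polysize reactive representation.*

*In particular, the policies $(\pi_n)$ have no polysize reactive representation.*

*Proof.* Take $L\in\mathrm{NP}\setminus\mathrm{P/poly}$. For each $n$, a verifier for $L$ gives a polysize circuit with inputs $x_1,\dots,x_n$, witness inputs $w_1,\dots,w_m$, and an output gate $g$. A word $u\in\{0,1\}^n$ is in $L$ exactly when some $w$ makes $g=1$ on $x=u$. For uniformly random $w$, the probability of $g=1$ is therefore at least $2^{-m}$ if $u\in L$, and $0$ otherwise. With $\theta=2^{-m-1}$ we get

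$$
\Pr(g=1\mid x=u)>\theta\ \text{ if }u\in L,\qquad
\Pr(g=1\mid x=u)<\theta\ \text{ if }u\notin L. \tag{1}
$$

The state variables of $\Pi_n$ are the inputs and gates of the circuit, and one more variable $z$.

- Initially the $x_i$ and $w_j$ are independent fair coins, each gate holds the value computed from its parents, and $z=0$.
- The actions are $0$ (pass) and $1$ (bet). Action $a$ yields the current value of $x_1$ as its observation, rotates $(x_1,\dots,x_n)$ to $(x_2,\dots,x_n,x_1)$, and sets $z$ to $a$. All other variables, including $g$, keep their values.
- The reward is $R(s)=z\,(g-\theta)$. Thus a bet costs $\theta$, and pays $1$ if $g=1$.

The BN for $\mathbf b^0$ is the circuit itself, with an isolated node for $z$. Every table for $T$ and $O$ has at most one parent, and the expected reward in a belief state is the expression $P(z\wedge g)-\theta P(z)$. So $\Pi_n$ is polysize. So is the program $\pi_n$ consisting of $n+1$ copies of

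> **if** $P(g)>\theta$ **then** bet **else** pass.

Let $u$ be the initial value of $x$. Under any policy the observations spell out $u_1,\dots,u_n$ in order. Hence, for $t\le n$, the action $a^t$ is a function of $u_1,\dots,u_t$, and the atom $P(g)$ has value $p_t=\Pr(g=1\mid u_1,\dots,u_t)$. Putting $a^t=0$ once the policy has stopped, its value is

$$
\sum_{t=0}^{n}\mathbb E\big[a^t(g-\theta)\big]
=\sum_{t=0}^{n}\mathbb E\big[a^t(p_t-\theta)\big]. \tag{2}
$$

The program $\pi_n$ maximizes $a^t(p_t-\theta)$ for every $t$ and $u$, so it is optimal. Since every $u$ has positive probability, any optimal policy must attain all these maxima too. At $t=n$, this means by (1) that

$$
a^n=1\iff u\in L .
$$

Suppose that some optimal policies had polysize reactive representations $\sigma_n$. Given $u\in\{0,1\}^n$ and the advice $(\Pi_n,\sigma_n)$, run $\sigma_n$ on the observations $u_1,\dots,u_n$, and accept exactly when $a^n=1$. This decides $L$ with at most $n+1$ calls to a polynomial-time algorithm. Hence $L\in\mathrm{P/poly}$, a contradiction. □

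**Example 5.2.** *Let $g=(x_1\wedge x_2)\wedge w_1$, so that $\theta=1/4$. On $u=11$, the successive values of $P(g)$ are $1/8$, $1/4$ and $1/2$, and the program passes twice and then bets. Another optimal policy could bet at the second step, where the odds are exactly fair. By (1), such a tie never occurs at the last step.*

## 6 Execution by Circuits

We now show that the same construction works under the weakest possible assumption. A language is in PP if some polynomial-time algorithm using fair coins decides it with error probability below $1/2$ on every input. Since NP ⊆ PP [Gill, 1977], the assumption PP ⊄ P/poly is implied by NP ⊄ P/poly.

We need a second standard fact. If $f(y,v)$ is a nonnegative integer computable in polynomial time and $q$ is a polynomial, then $y\mapsto\sum_{v\in\{0,1\}^{q(|y|)}}f(y,v)$ is in #P, and hence computable in polynomial time with a PP oracle [Arora and Barak, 2009, Chapter 17]. The last part of the proof below is a direct version of the $\mathrm P^{\mathrm{PP}}$ execution procedure of Lang and Zanuttini [2015, Section 6].

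**Proposition 6.1.** *The following are equivalent:*

1. PP ⊄ P/poly.
2. *The conclusion of Proposition 5.1 holds.*
3. *Some polysize while-free PKBPs, for polysize factored POMDPs, define policies with no polysize reactive representation.*

*Proof.* Assume Item 1 and take $L\in\mathrm{PP}\setminus\mathrm{P/poly}$. Turn its probabilistic algorithm into a circuit whose inputs $w$ are the coins. Then (1) holds with $\theta=1/2$, and the rest of the proof of Proposition 5.1 applies unchanged. This gives Item 2, which implies Item 3.

It remains to refute Item 3 when PP ⊆ P/poly. A while-free program $\pi$ visits each occurrence of an action or condition at most once. Its histories thus have at most $|\pi|$ steps, and its next action can be found by replaying it along the given history. This takes polynomial time, given the values of the atoms encountered.

Let $D$ be the product of the denominators of all table entries in $\Pi$. After a history $h$ of $t$ steps and positive probability, Bayes' rule gives $P(\varphi)=W(h,\varphi)/W(h,\top)$, where

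$$
W(h,\varphi)=\sum_{\substack{s^0,\dots,s^t\\ s^t\models\varphi}}
\big(D\,\mathbf b^0(s^0)\big)\prod_{i<t}\big(D\;T(s^i,a^i,s^{i+1})\,O(s^i,a^i,s^{i+1},o^i)\big).
$$

Each parenthesized factor is $D$ times a product of entries from distinct tables, so it is a nonnegative integer computable in polynomial time. Hence $W$, and with it the next action, is computable from $(\Pi,\pi,h)$ in polynomial time with a PP oracle.

If PP ⊆ P/poly, replace the oracle by polysize circuits and hard-wire $\Pi$ and $\pi$. We obtain a circuit of size polynomial in $|\Pi|+|\pi|$ which maps each history of $\pi$, padded to $|\pi|$ steps, to the next action or to "stop". Such circuits are a reactive representation, so Item 3 fails. □

With $\theta=1/2$, the rewards lie in $\{-1/2,0,1/2\}$, and the repeated line of the program depends on neither $n$ nor $L$.

## 7 Conclusion

Assuming NP ⊄ P/poly, the superpolynomial gap between PKBPs and reactive policies already appears in a repeated bet on one hidden bit, with two actions, two observations and deterministic transitions. For while-free programs on polysize factored POMDPs, the gap exists exactly when PP ⊄ P/poly, so an unconditional proof would establish that circuit lower bound.

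Our argument concerns exact representation and exact optimality. It gives no lower bound for policies that are only approximately optimal.
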